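\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\Trel}{\tau_{\mathrm{rel}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{\textbf{A Short Proof of the Optimal Convergence Rate of Hamiltonian Monte Carlo}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f:\R^d\to\R$ be $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. Chen and Vempala proved that ideal \emph{Hamiltonian Monte Carlo} (HMC) for the density proportional to $e^{-f}$ has relaxation time $O(\kappa)$ at step-size $1/(2\sqrt L)$. We give a short proof under the same hypotheses. It views the difference of two trajectories as a forced harmonic oscillator of frequency $\sqrt L$, after which contraction follows from the triangle inequality. The proof also gives the exact constant: for every step-size $T<\pi/(2\sqrt L)$, the smallest possible spectral gap is $1-\cos(\sqrt\mu\,T)$.
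\end{abstract}

\section{Introduction}

\emph{Hamiltonian Monte Carlo} (HMC) samples from the distribution $\nu\propto e^{-f}$ on $\R^d$ by repeatedly giving a particle a random velocity and letting it move in the potential $f$. The motion obeys
\begin{equation}\label{eq:ode}
	x''(t)=-\grad f(x(t)),\qquad x(0)=x_0,\qquad x'(0)=v,
\end{equation}
and lasts for a fixed time $T$, called the step-size.

\bigskip
\noindent\textbf{The HMC algorithm}

\medskip
Input: a point $x^{(0)}$, a step-size $T$, a tolerance $\delta\ge0$ and an integer $N$.
\begin{enumerate}
	\item For $k=1,\dots,N$, draw a fresh $v\sim N(0,I)$, and compute a point $x^{(k)}$ within distance $\delta$ of $x(T)$, where $x(t)$ solves \eqref{eq:ode} with $x_0=x^{(k-1)}$.
	\item Return $x^{(N)}$.
\end{enumerate}

The Markov chain with $\delta=0$ is \emph{ideal} HMC. Chen and Vempala \cite{CV19} determined the order of its relaxation time when $f$ is smooth and strongly convex. The purpose of this paper is to give a simpler proof of their theorem.

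\subsection{Preliminaries}

Throughout, $f$ is differentiable, $\mu$-strongly convex (that is, $f-\frac\mu2\norm{\cdot}^2$ is convex) and $L$-smooth (that is, $\grad f$ is $L$-Lipschitz). Here $0<\mu\le L$, and $\kappa=L/\mu$ is the condition number.

We use these hypotheses through the textbook fact that a gradient descent step of size $1/L$ contracts distances by the factor $1-1/\kappa$. Equivalently, for all $x,y\in\R^d$,
\begin{equation}\label{eq:gd}
	\norm{L(x-y)-\big(\grad f(x)-\grad f(y)\big)}\le(L-\mu)\norm{x-y}.
\end{equation}
If $f\in C^2$, this holds because the Jacobian $LI-\grad^2f$ of the map $x\mapsto Lx-\grad f(x)$ is symmetric with eigenvalues in $[0,L-\mu]$. For general $f$, convolve with a smooth probability density supported in a small ball around $0$. This preserves both hypotheses, and the gradients converge pointwise as the ball shrinks.

Let $\ip{\cdot}{\cdot}_\nu$ and $\norm{\cdot}_\nu$ be the inner product and norm of $L_2(\nu)$, and let $L_2^0(\nu)$ consist of the functions with mean zero. The transition operator of ideal HMC is $(Ph)(x_0)=\Exp_v\,h(x(T))$. As in \cite{CV19}, we take as known that the chain is reversible with respect to $\nu$; see \cite{N11}. (Running \eqref{eq:ode} for time $T$ and then negating the velocity is an involution that preserves volume and the energy $f(x)+\frac12\norm{v}^2$.) Thus $P$ is self-adjoint and preserves $L_2^0(\nu)$. Its absolute \emph{spectral gap} and its \emph{relaxation time} are
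\[
	\gamma=1-\sup\big\{\norm{Ph}_\nu:\ h\in L_2^0(\nu),\ \norm{h}_\nu=1\big\},
	\qquad \Trel=1/\gamma .
\]
We write $\Lip(h)$ for the Lipschitz constant of $h$. The $2$-Wasserstein distance $W_2$ between two distributions is the infimum of $(\Exp\norm{X-Y}^2)^{1/2}$ over their couplings $(X,Y)$.

\subsection{Related work}

Mangoubi and Smith \cite{MS17} analyzed ideal HMC by giving two copies of the chain the same velocities and showing that they approach each other. They obtained the rate $O(\kappa^2)$, which Lee, Song and Vempala \cite{LSV18} reduced to $O(\kappa^{1.5})$. The same coupling, which we also use, led to the optimal order.

\begin{thm}[{\cite[Theorem 3]{CV19}}]\label{thm:CV}
	For every $\mu$-strongly convex and $L$-smooth $f$, ideal HMC with $T=1/(2\sqrt L)$ satisfies $\Trel=O(\kappa)$.
\end{thm}

The proof in \cite{CV19} differentiates the squared distance between two trajectories twice. This produces a negative term from convexity and a positive term from the difference of the velocities. To compare them, the authors first prove upper and lower a priori bounds on the distance, using a Gr\"onwall-type lemma. They then bound the velocity difference by the curvature accumulated along the path, using co-coercivity of $\grad f$ and the Cauchy--Schwarz inequality, and integrate twice.

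Bou-Rabee and Marsden \cite[Lemma 5]{BM22} prove a contraction bound that covers a randomized integrator as well as the exact flow, again by balancing strong convexity against co-coercivity. Monmarch\'e \cite{M22} uses a modified entropy, which applies beyond convex potentials, for $f\in C^2$ and $T\le1/(4\sqrt L)$. For quadratic $f$ one can solve \eqref{eq:ode} explicitly and read off the contraction factor $\cos(\sqrt\mu\,T)$; see Vishnoi's survey \cite{V21}. Recent work on acceleration \cite{B26,MSWW26} randomizes the integration time and so concerns different chains.

The tools used here are classical. When $f\in C^2$, the difference $z$ of two trajectories solves a Jacobi equation $z''+A(t)z=0$ with $\mu I\preceq A(t)\preceq LI$. In that case the inequality of Lemma~\ref{lem:contraction} below is the ODE form of the second Rauch comparison theorem, due to Berger \cite{B62}; see also \cite[Section 3.1]{L24}. We use neither that theorem nor the index forms and Riccati equations by which it is usually proved. Comparing a Jacobi equation with one of constant coefficients is also an old idea, found for example in Karcher's Jacobi field estimates \cite{K77}. Finally, the principle that a contracting reversible chain has a spectral gap appears in Ollivier \cite{O09}, from which \cite{CV19} quotes it; we include its short proof. Our contribution is the resulting argument for HMC, which we have not found in the literature.

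\subsection{Results}

We prove Theorem~\ref{thm:CV} in the following sharp form. Like \cite{CV19}, we assume no second derivatives.

\begin{thm}\label{thm:upper}
	Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $0<T<\pi/(2\sqrt L)$. Then ideal HMC with step-size $T$ has spectral gap
	\[
		\gamma\ \ge\ 1-\cos(\sqrt\mu\,T)\ \ge\ \mu T^2/3 .
	\]
	In particular, $\Trel\le12\kappa$ when $T=1/(2\sqrt L)$.
\end{thm}

The whole proof consists of \eqref{eq:gd} and Section~\ref{sec:ideal}. It needs no a priori bound on the distance between trajectories, no estimate of their velocities and no Gr\"onwall lemma. The table compares the contraction bounds for the exact flow. The last row implies the others, because $\cos^2\theta\le1-4\theta^2/\pi^2$ on $[0,\pi/2]$.

\begin{center}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\hline
reference & step-sizes & contraction factor\\
\hline
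\cite{CV19} & $\sqrt L\,T\le1/2$ & $(1-\mu T^2/4)^{1/2}$\\
\cite{BM22} & $\sqrt L\,T\le1/\sqrt8$ & $(1-\mu T^2/3)^{1/2}$\\
this paper & $\sqrt L\,T<\pi/2$ & $\cos(\sqrt\mu\,T)$\\
\hline
\end{tabular}}
\end{center}

For completeness, the last two sections recover the two companion results of \cite{CV19}. The first is the lower bound. The Gaussian example used there shows that Theorem~\ref{thm:upper} is exact.

\begin{thm}\label{thm:lower}
	For all $0<\mu\le L$ there is a $\mu$-strongly convex and $L$-smooth $f$ such that $\gamma\le1-\cos(\sqrt\mu\,T)\le\mu T^2/2$ for every $T>0$. Hence $\Trel=\Omega(\kappa)$ whenever $T=O(1/\sqrt L)$.
\end{thm}

The second concerns numerical integration. Taking $b=16000$ below gives the guarantee of \cite[Theorem 5]{CV19}, with Euler's method in place of the solver of \cite{LSV18} and without the logarithmic factor in the cost per step.

\begin{thm}\label{thm:discrete}
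	Let $f$ be $\mu$-strongly convex and $L$-smooth, let $b\ge4$ be a constant, and let $0<\eps<\sqrt d$. Run HMC from $x^{(0)}=\arg\min f$ with
	\[
		T=\frac1{b\sqrt L},\qquad \delta=\frac{\sqrt\mu\,T^2\eps}{16},\qquad
		N=\Big\lceil 3b^2\kappa\log\big(2\sqrt d/\eps\big)\Big\rceil .
	\]
	Then the law $\nu_N$ of $x^{(N)}$ satisfies $W_2(\nu_N,\nu)\le\eps/\sqrt\mu$. With Euler's method, the expected cost per step, averaged over the $N$ steps, is $O(\sqrt{\kappa d}/\eps)$ gradient evaluations and $O(\sqrt\kappa\,d^{3/2}/\eps)$ arithmetic operations.
\end{thm}

\section{Convergence of ideal HMC}\label{sec:ideal}

If $z$ is the difference of two trajectories, then \eqref{eq:gd} says that $\norm{z''+Lz}\le(L-\mu)\norm z$. So $z$ is a harmonic oscillator of frequency $\sqrt L$, driven by a force of size at most $(L-\mu)\norm z$. We compare it with $\cos(\sqrt\mu\,t)$, for which this bound on the force is an equality.

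\begin{lemma}[Contraction]\label{lem:contraction}
	Let $x(t)$ and $y(t)$ solve \eqref{eq:ode} with the same initial velocity and arbitrary initial positions. If $0<T<\pi/(2\sqrt L)$, then
	\[
		\norm{x(T)-y(T)}\le\cos(\sqrt\mu\,T)\,\norm{x(0)-y(0)}.
	\]
\end{lemma}

\begin{proof}
	Put $\omega=\sqrt L$. Integrating by parts twice shows that every $C^2$ function $w$, scalar or vector valued, with $w'(0)=0$ satisfies the variation of constants formula
	\begin{equation}\label{eq:voc}
		w(t)-w(0)\cos\omega t=\int_0^t\frac{\sin\omega(t-s)}{\omega}\,\big(w''(s)+Lw(s)\big)\,\dif s .
	\end{equation}
	Let $z=x-y$ and $c(s)=\cos(\sqrt\mu\,s)$, so that $z'(0)=0$, $c'(0)=0$, and $c>0$ on $[0,T]$. Let $M$ be the maximum of $\norm z/c$ on $[0,T]$, and let $t$ be a point where it is attained. By \eqref{eq:gd}, on $[0,T]$ we have
	\[
		\norm{z''+Lz}\le(L-\mu)\norm z\le M(L-\mu)\,c=M\,(c''+Lc).
	\]
	The sine in \eqref{eq:voc} is nonnegative. Applying \eqref{eq:voc} to $z$ and to $c$, we therefore get from the triangle inequality that
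	\[
		\norm{z(t)}-\norm{z(0)}\cos\omega t\ \le\ M\big(c(t)-\cos\omega t\big).
	\]
	Since $\norm{z(t)}=Mc(t)$ and $\cos\omega t>0$, this says that $M\le\norm{z(0)}$. Hence $\norm{z(T)}\le c(T)\norm{z(0)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
	Let $r=\cos(\sqrt\mu\,T)$. Averaging over the common velocity in Lemma~\ref{lem:contraction} gives $\Lip(Ph)\le r\Lip(h)$. Take a Lipschitz $h\in L_2^0(\nu)$ with $\norm h_\nu=1$, and let $X,Y\sim\nu$ be independent. Then
	\[
		\norm{P^nh}_\nu^2=\tfrac12\,\Exp\big(P^nh(X)-P^nh(Y)\big)^2\le Cr^{2n},
	\]
	where $C=\frac12\Lip(h)^2\,\Exp\norm{X-Y}^2$ is finite by strong convexity. Self-adjointness gives $\norm{P^nh}_\nu^2=\ip{P^{2n}h}{h}_\nu\le\norm{P^{2n}h}_\nu$. So, as $n$ runs through the powers of two,
	\[
		\norm{Ph}_\nu\le\norm{P^nh}_\nu^{1/n}\le C^{1/(2n)}\,r\longrightarrow r .
	\]
	Lipschitz functions of mean zero are dense in $L_2^0(\nu)$, so $\gamma\ge1-r$. Finally, $1-\cos\theta\ge\theta^2/2-\theta^4/24\ge\theta^2/3$ for $0\le\theta\le2$.
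\end{proof}

\section{Lower bound for ideal HMC}

The example and the test function in this section are taken from \cite{CV19}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
	Let $f(x_1,x_2)=(\mu x_1^2+Lx_2^2)/2$. The first coordinate of the solution of \eqref{eq:ode} is
	\[
		x_1(T)=x_1(0)\cos(\sqrt\mu\,T)+v_1\sin(\sqrt\mu\,T)/\sqrt\mu .
	\]
	Since $\Exp v_1=0$, the function $h(x)=x_1$ in $L_2^0(\nu)$ satisfies $Ph=\cos(\sqrt\mu\,T)\,h$. Therefore $\gamma\le1-\cos(\sqrt\mu\,T)\le\mu T^2/2$.
\end{proof}

\section{Convergence of discretized HMC}

We follow the plan of \cite{LSV18}, which is also the plan of \cite{CV19}. Contraction keeps the numerical errors from accumulating, and a bound on the average gradient along the run controls the cost.

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
	Rescaling space and time by $\sqrt L$ leaves the statement unchanged. So assume $L=1$; then $\mu=1/\kappa$ and $T=1/b\le1/4$.

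	\medskip\noindent\emph{Accuracy.}
	Run ideal HMC from $y^{(0)}\sim\nu$ with the same velocities, so that $y^{(k)}\sim\nu$ for all $k$. Lemma~\ref{lem:contraction} gives
	\[
		\|x^{(k)}-y^{(k)}\|\le(1-\mu T^2/3)\,\|x^{(k-1)}-y^{(k-1)}\|+\delta .
	\]
	Strong convexity and integration by parts give $\mu\,\Exp\|y^{(0)}-x^{(0)}\|^2\le\Exp\langle\grad f(y^{(0)}),y^{(0)}-x^{(0)}\rangle=d$. Hence
	\[
		W_2(\nu_N,\nu)\le e^{-N\mu T^2/3}\sqrt{\frac d\mu}+\frac{3\delta}{\mu T^2}
		\le\Big(\frac12+\frac3{16}\Big)\frac{\eps}{\sqrt\mu}.
	\]

	\medskip\noindent\emph{Cost of one step.}
	Consider a step from $x_0$ with velocity $v$, and put $g=\grad f(x_0)$ and $R=\norm v+\norm g$. The curve $(x(t),x'(t))$ follows the $1$-Lipschitz vector field $(x,u)\mapsto(u,-\grad f(x))$. Its maximum speed $S$ on $[0,T]$ thus satisfies $S\le R+TS$, so $S\le2R$. An Euler substep of length $\eta=T/m$ started on the curve has error at most $R\eta^2$, and the substep map is $(1+\eta)$-Lipschitz. The error after $m$ substeps is therefore at most $e^TmR\eta^2\le2RT^2/m$. This is at most $\delta$ for
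	\[
		m=\big\lceil32\sqrt\kappa\,R/\eps\big\rceil .
	\]
	Each substep takes one gradient evaluation and $O(d)$ operations. Since $\Exp\norm v^2=d$, it suffices by the Cauchy--Schwarz inequality to show that $\Exp\norm g^2$ is $O(d)$ on average over the run.

	\medskip\noindent\emph{Average gradient.}
	Let $x_0+\Delta$ be the computed point, and put $a=\norm v+\delta$. Integrating the bound $\norm{x''(t)+g}\le\norm{x(t)-x_0}\le2Rt$ twice, we obtain
	\[
		\norm{\Delta+\tfrac12T^2g}\le\delta+T\norm v+\tfrac13RT^3\le a+\tfrac1{12}T^2\norm g .
	\]
	It follows that $\ip g\Delta\le-\frac5{12}T^2\norm g^2+a\norm g$ and $\frac12\norm\Delta^2\le a^2+\frac1{12}T^2\norm g^2$. By smoothness and the inequality $a\norm g\le\frac14T^2\norm g^2+a^2/T^2$,
	\[
		f(x_0+\Delta)-f(x_0)\le\ip g\Delta+\tfrac12\norm\Delta^2\le-\tfrac1{12}T^2\norm g^2+2a^2/T^2 .
	\]
	Summed over the $N$ steps, the left side equals $f(x^{(N)})-\min f\ge0$. Also $\Exp a^2\le4d$, because $\delta\le\sqrt d$. So the average of $\Exp\norm g^2$ is at most $96\,b^4d=O(d)$.
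\end{proof}

\begin{thebibliography}{99}

\bibitem{B62}
M.~Berger.
An extension of Rauch's metric comparison theorem and some applications.
\emph{Illinois J. Math.}, 6:700--712, 1962.

\bibitem{B26}
N.~Bou-Rabee.
Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo.
arXiv:2611.32322, 2026.

\bibitem{BM22}
N.~Bou-Rabee and M.~Marsden.
Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration.
arXiv:2211.11003, 2022.

\bibitem{CV19}
Z.~Chen and S.~S. Vempala.
Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions.
arXiv:1905.02313, 2019; \emph{Theory of Computing}, 18(9):1--18, 2022. Statements and numbering refer to the arXiv version.

\bibitem{K77}
H.~Karcher.
Riemannian center of mass and mollifier smoothing.
\emph{Comm. Pure Appl. Math.}, 30:509--541, 1977.

\bibitem{LSV18}
Y.~T. Lee, Z.~Song, and S.~S. Vempala.
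Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities.
arXiv:1812.06243, 2018.

\bibitem{L24}
X.~Li.
Lecture notes on comparison geometry.
arXiv:2404.09792, 2024.

\bibitem{MS17}
O.~Mangoubi and A.~Smith.
Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions.
arXiv:1708.07114, 2017.

\bibitem{MSWW26}
S.~Mitra, V.~Srinivasan, X.~Wang, and A.~Wibisono.
Accelerated mixing time of randomized Hamiltonian Monte Carlo.
arXiv:2607.12902, 2026.

\bibitem{M22}
P.~Monmarch\'e.
An entropic approach for Hamiltonian Monte Carlo: the idealized case.
arXiv:2209.13405, 2022.

\bibitem{N11}
R.~M. Neal.
MCMC using Hamiltonian dynamics.
In \emph{Handbook of Markov Chain Monte Carlo}, pages 113--162. Chapman \& Hall/CRC, 2011.

\bibitem{O09}
Y.~Ollivier.
Ricci curvature of Markov chains on metric spaces.
\emph{J. Funct. Anal.}, 256(3):810--864, 2009.

\bibitem{V21}
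N.~K. Vishnoi.
An introduction to Hamiltonian Monte Carlo method for sampling.
arXiv:2108.12107, 2021.

\end{thebibliography}

\end{document}
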